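\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newtheorem{appxthm}{Theorem}[section]
\newtheorem{appxlem}[appxthm]{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\rank}{rank}

\title{Gaussian Sketching in RKHS: a Relative-Error J-L Lemma\\ with Optimal Sample Size and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Kpotufe and Sriperumbudur showed that a $d$-row Gaussian sketch of an $n\times n$ kernel Gram matrix preserves, up to an additive error, the RKHS inner product weighted by $\Sigma^3$, where $\Sigma$ is the covariance operator of the data. We strengthen this to a relative-error guarantee down to any spectral level, and determine which pairs $(n,d)$ achieve it. The answer consists of three explicit thresholds, on $n$, on $d$ and on $n^2d$. For every prescribed upper bound on the eigenvalues of $\Sigma$, they are sufficient and, in the worst case, necessary, up to universal constants and with no logarithmic gap. At the top of the spectrum we obtain a sharp form of the original theorem: the fifth power of the effective dimension in its sample size condition becomes a square root, and its sampling error is replaced by one that no estimator can improve. For eigenvalues $j^{-a}$, relative accuracy on the top $k$ eigenfunctions is reached with $d$ of order $k$ and $n$ of order $k^{2a+1}$, where the additive bound asks for $k^{6a}$ in both.
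\end{abstract}

\section{Introduction}\label{sec:intro}
Let $K$ be a kernel with reproducing kernel Hilbert space (RKHS) $\cH$, let $\bm K$ be its Gram matrix on an i.i.d.\ sample $\bm X=\{X_i\}_{i=1}^n$, and let $Z\in\mathbb R^{d\times n}$ be an independent matrix of i.i.d.\ $\mathcal N(0,1)$ entries. The \emph{Kernel JL} (K-JL) map of Kpotufe and Sriperumbudur \cite{KS} is
\[
\Psi:\cH\to\mathbb R^d,\qquad \Psi f\doteq\frac1{n^{3/2}\sqrt d}\,Z\bm K\,(f(X_1),\dots,f(X_n))^\top .
\]
It needs no eigendecomposition, and it has been used for clustering \cite{KS} and anomaly detection \cite{YKF}. Its justification is an analogue of the Johnson--Lindenstrauss (J-L) lemma \cite{JL}. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator $\Sigma$, let $K(x,x)\le\kappa$, and put $s_\Sigma=\tr(\Sigma)/\lambda_1$ and $s_{\Sigma^3}=\tr(\Sigma^3)/\lambda_1^3$. Theorem~1 of \cite{KS} gives, with probability $1-5e^{-\tau}$,
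\begin{equation}\label{eq:KS}
\|\Psi^*\Psi-\Sigma^3\|\lesssim\lambda_1^3\sqrt{\frac{s_{\Sigma^3}+\tau}d}+\sqrt{\frac{\kappa\lambda_1^5s_\Sigma\tau}n}
\qquad\text{if}\quad n\ge\frac{6272\,\kappa s_\Sigma^5\tau}{\lambda_1}.
\end{equation}
(Its proof also uses $d\ge4s_{\Sigma^3}\vee\tau$.) This bound has the same size in every direction, whereas the quantity to be preserved along the $k$th eigenfunction is only $\lambda_k^3$. It also comes with no lower bound. We address both points.

\paragraph{Results Overview.}
Fix a level $\lambda>0$ and let $\|f\|_\lambda^2=\ip{f,(\Sigma\vee\lambda)^3f}$, where $\Sigma\vee\lambda$ raises all eigenvalues below $\lambda$ to $\lambda$. We ask when, with probability $1-e^{-\tau}$,
\begin{equation}\label{eq:goal}
\big|\ip{\Psi g,\Psi f}-\ip{g,\Sigma^3f}\big|\le\eps\,\|f\|_\lambda\|g\|_\lambda\qquad\text{for all }f,g\in\cH .
\end{equation}
For $\lambda=\lambda_1$ this is the guarantee studied in \cite{KS}. For $\lambda=\lambda_k$ it is multiplicative on the top $k$ eigenfunctions. Theorem~\ref{thm:upper} gives three thresholds, on $n$, $d$ and $n^2d$, above which \eqref{eq:goal} holds. Theorem~\ref{thm:lower} shows that each is necessary up to a universal constant.

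{\it Additive error.} At $\lambda=\lambda_1$, and for $d\ge s_{\Sigma^3}\vee\tau$, we obtain (Corollary~\ref{cor:add})
\begin{equation}\label{eq:add}
\|\Psi^*\Psi-\Sigma^3\|\lesssim\lambda_1^3\sqrt{\frac{s_{\Sigma^3}+\tau}d}+\sup_j\sqrt{\frac{\kappa\lambda_j^5(\tau+\log j)}n}
\qquad\text{if}\quad n\ge\frac{\kappa(\sqrt{s_\Sigma}+\tau)}{\lambda_1}.
\end{equation}
The hypothesis is weaker than in \eqref{eq:KS}, and the bound is stronger.

{\it Relative error.} If $\lambda_j=j^{-a}$ and $\lambda=\lambda_k$, the thresholds are $d\asymp(k+\tau)/\eps^2$ and $n\asymp\kappa k^{2a}(k+\tau)/\eps^2$. Deducing \eqref{eq:goal} from an additive bound, even from \eqref{eq:add}, requires $d$ and $n/\kappa$ of order $k^{6a}\tau/\eps^2$.

\paragraph{Further Related Work.}
We know of no later sharpening of \eqref{eq:KS}, but general tools improve part of it. The intrinsic-dimension Bernstein inequality \cite{Minsker} replaces $s_\Sigma\tau$ in the second term by $\tau+\log s_\Sigma$. Up to a constant, the second term of \eqref{eq:add} is never larger than the resulting one, and it can be smaller by a factor $\sqrt{\log s_\Sigma}$, for instance for one spike above a long flat tail. Relative bounds for the \emph{first} power of the empirical covariance are standard in the analysis of Nystr\"om methods \cite{RCR}. They do not pass to cubes, since $x^3$ is not operator monotone, and Theorem~\ref{thm:lower} shows that the cube needs polynomially more samples. Relative perturbation bounds for individual eigenvalues and eigenvectors appear in \cite{JW}. The oblivious sketches of \cite{Ahle,PT} are different maps, designed for particular kernels.

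Our analysis of the sketch, like that of \cite{KS}, conditions on the sample and applies the theorem of Koltchinskii and Lounici \cite{KL}. For the sample we follow Rudelson's scheme \cite{Rudelson} of symmetrizing and then bounding a matrix series. The usual matrix Khintchine inequality loses a logarithm at this step. Lemma~\ref{lem:mgf} avoids the loss by using the covariance parameter of Bandeira, Boedihardjo and van Handel \cite{BBvH}; see \cite{Fock,Tropp26} for recent work on such refinements. We need a bound in the semidefinite order and prove it directly, starting from Gaussian integration by parts as in \cite{Tropp18}. Weights $\sqrt{\log j}$ as in \eqref{eq:add} are familiar from matrices with independent entries \cite{LvHY}.

\subsection*{Paper Outline}
Section~\ref{sec:prelim} sets notation and defines the thresholds, and Section~\ref{sec:intuition} explains where they come from. Section~\ref{sec:main} contains the main results, which Section~\ref{sec:kpca} applies to the setting of kernel PCA. The longer proofs and the tools they use are in the appendices.

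\section{Preliminaries}\label{sec:prelim}
As in \cite{KS}, $K$ is a continuous kernel on a separable space, $K(x,x)\le\kappa$, and the data have a Borel law $\rho$. With $x_i\doteq K(\cdot,X_i)$, let
\[
\Sigma\doteq\E\,x_1\otimes x_1,\qquad\Sigma_n\doteq\frac1n\sum_{i=1}^nx_i\otimes x_i,\qquad\Delta\doteq\Sigma_n-\Sigma .
\]
We write $\|\cdot\|$ for Hilbert space and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The letters $C,c'$ denote positive universal constants that may change between occurrences. If $Sf=(f(X_i))_{i\le n}$, then $\bm K=SS^*$ and $n\Sigma_n=S^*S$, so $n^{-3}S^*\bm K^2S=\Sigma_n^3$. Hence, as observed in \cite{KS},
\begin{equation}\label{eq:wishart}
\Psi^*\Psi=\frac1d\sum_{k=1}^dv_k\otimes v_k,\qquad\text{where, given }\bm X,\text{ the }v_k\text{ are i.i.d. }\mathcal N(0,\Sigma_n^3).
\end{equation}
Put $A\doteq\Sigma\vee\lambda$, and for an operator $\hat T$ define
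\[
\err(\hat T)\doteq\|A^{-3/2}(\hat T-\Sigma^3)A^{-3/2}\| .
\]
Then \eqref{eq:goal} says that $\err(\Psi^*\Psi)\le\eps$.

An \emph{envelope} is a sequence $\mu_1\ge\mu_2\ge\dots\ge0$ with $0<\sum_j\mu_j\le\kappa$. Let $\cP(\mu,\kappa)$ be the class of pairs $(K,\rho)$ as above with $\lambda_j\le\mu_j$ for all $j$. For a given pair one may always take $\mu_j=\lambda_j$. For $0<\lambda\le\mu_1$, set
\[
s_p\doteq\sum_j\Big(1\wedge\frac{\mu_j}\lambda\Big)^p,\qquad r\doteq\frac{\mu_1}\lambda,\qquad\nu\doteq r\wedge s_1 .
\]
All of these are at least $1$. For $\eps\in(0,1]$ we always write $t\doteq\eps^{1/3}$, and we define $w_\eps(0)=0$ and
\[
w_\eps(x)\doteq\begin{cases}x/\eps^2,&x\ge1,\\ x^5/\eps^2,&t\le x\le1,\\ 1/\big(t\log(et/x)\big),&0<x\le t.\end{cases}
\]
For $\tau\ge1$ the three thresholds are
\begin{equation}\label{eq:thresholds}
n_*\doteq\frac\kappa\lambda\max\Big\{\frac{r\nu}{\eps^2},\ \sup_j\,(\tau+\log j)\,w_\eps\Big(\frac{\mu_j}\lambda\Big)\Big\},\qquad
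d_*\doteq\frac{s_3\vee\tau}{\eps^2},\qquad b_*\doteq\frac{\kappa^2s_1}{\lambda^2\eps^2}.
\end{equation}
The function $w_\eps$ is continuous and increasing. The product $\eps^2w_\eps(x)$ is nondecreasing in $\eps$, and so is at least $x\wedge x^5$. If $0<\mu_j\le t\lambda$, then $j\le s_1\lambda/\mu_j$, which gives
\begin{equation}\label{eq:wtail}
(\tau+\log j)\,w_\eps(\mu_j/\lambda)\le\frac{\tau+\log(s_1/t)}t .
\end{equation}
In particular $n_*$ is finite.

\section{Intuition on the Three Thresholds}\label{sec:intuition}
This section is heuristic and is not used in the proofs. Take $\lambda=1$.

To first order, entry $(i,j)$ of $\Sigma_n^3-\Sigma^3$ in the eigenbasis of $\Sigma$ is $(\lambda_i^2+\lambda_i\lambda_j+\lambda_j^2)\Delta_{ij}$, and $\Delta_{ij}$ can have variance of order $\kappa(\lambda_i\wedge\lambda_j)/n$. A diagonal entry with $\lambda_j\le1$ then has variance $\kappa\lambda_j^5/n$. An entry that couples $\lambda_j\ge1$ to an eigenvalue near $1$ has variance $\kappa\lambda_j/n$ after normalization by $A$. Taking the largest of $j$ such entries gives the first two branches of $w_\eps$. The third branch is the Poisson regime, where the error comes from a rare point being drawn several times. The top eigenfunction can also be coupled to $\nu$ small directions at once. Their errors lie in one column and add in squares, which gives the term $r\nu$.

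By \eqref{eq:wishart}, the sketch needs $d\gtrsim\tr(A^{-3}\Sigma_n^3)/\eps^2$. The population value of this trace is at most $s_3$, which gives $d_*$. The diagonal of $\bm K$ adds up to $\kappa^2s_1/n^2$. This produces the threshold on $n^2d$, which is also the cost of forming $Z\bm K$.

\section{Main Results}\label{sec:main}
Throughout, $\mu$ is an envelope, $0<\lambda\le\mu_1$, $\eps\in(0,1]$ and $\tau\ge1$. We begin with the effect of sampling, proved in Appendix~\ref{app:pro}.

\begin{pro}\label{pro:sample}
Let $(K,\rho)\in\cP(\mu,\kappa)$ and $n\ge n_*$. With probability at least $1-14e^{-4\tau}$,
\[
\err(\Sigma_n^3)\le C\eps\qquad\text{and}\qquad\tr(A^{-3}\Sigma_n^3)\le C\Big(s_3+\frac{\kappa^2s_1}{\lambda^2n^2}\Big).
\]
\end{pro}

\begin{thm}[Relative convergence of inner products]\label{thm:upper}
Let $(K,\rho)\in\cP(\mu,\kappa)$, and suppose that
\[
n\ge n_*,\qquad d\ge d_*,\qquad n^2d\ge b_* .
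\]
Then, with probability at least $1-e^{-\tau}$ over $\bm X$ and $Z$,
\[
\sup_{f,g\in\cH\setminus\{0\}}\frac{|\ip{\Psi g,\Psi f}-\ip{g,\Sigma^3f}|}{\|f\|_\lambda\|g\|_\lambda}\le C\eps .
\]
\end{thm}

\noindent{\bf Remark.} Replacing $\eps$ by $\eps/C$ multiplies each threshold by at most $C^2$, because $\eps^2w_\eps$ is nondecreasing in $\eps$. So \eqref{eq:goal} holds once the thresholds are exceeded by a universal factor.

\begin{proof}
Let $\Gamma=A^{-3/2}\Sigma_n^3A^{-3/2}$. On the event of Proposition~\ref{pro:sample} we have $\|\Gamma\|\le C$ and, by the last two hypotheses, $\tr\Gamma\le C\eps^2d$. By \eqref{eq:wishart}, given $\bm X$, the operator $\hat\Gamma=A^{-3/2}\Psi^*\Psi A^{-3/2}$ is the empirical covariance of $d$ independent $\mathcal N(0,\Gamma)$ vectors. Since $\tau\le\eps^2d$, Theorem~\ref{thm:KL} with $u=4\tau$ gives $\|\hat\Gamma-\Gamma\|\le C\eps$, except with conditional probability $e^{-4\tau}$. Finally $\err(\Psi^*\Psi)\le\|\hat\Gamma-\Gamma\|+\err(\Sigma_n^3)$ and $15e^{-4\tau}\le e^{-\tau}$.
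\end{proof}

\begin{cor}[Additive error]\label{cor:add}
If $d\ge s_{\Sigma^3}\vee\tau$ and $n\ge\kappa(\sqrt{s_\Sigma}+\tau)/\lambda_1$, then the bound \eqref{eq:add} holds, with a universal constant, with probability at least $1-e^{-\tau}$.
\end{cor}
\begin{proof}
Take $\mu_j=\lambda_j$ and $\lambda=\lambda_1$, so that $r=\nu=1$, $s_1=s_\Sigma$ and $s_3=s_{\Sigma^3}$. Put $z=\kappa/(n\lambda_1)$, so that $z(\sqrt{s_1}+\tau)\le1$. We apply Theorem~\ref{thm:upper} with
\[
\eps=1\wedge8\Big(\sqrt{(s_3\vee\tau)/d}+\sup_j\sqrt{z(\lambda_j/\lambda_1)^5(\tau+\log j)}\Big).
\]
We have $d\ge d_*$ and $b_*/n^2=z^2s_1/\eps^2\le d$. If $\eps=1$, then \eqref{eq:wtail} gives $n_*/n\le z(\tau+\log s_1)\le1$. If $\eps<1$, the choice of $\eps$ handles the term $r\nu/\eps^2$ and all $j$ with $\lambda_j\ge t\lambda_1$. The remaining $j$ are handled by \eqref{eq:wtail}, since $t\ge2(z\tau)^{1/6}$ and $s_1\le z^{-2}$ give
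\[
z\big(\tau+\log(s_1/t)\big)\le z\tau+\tfrac{13}6z\log(1/z)\le z\tau+z^{1/6}\le t.\qedhere
\]
\end{proof}

The next result, proved in Appendix~\ref{app:lower}, shows that none of the thresholds can be lowered, whatever the envelope.

\begin{thm}[Necessity of the thresholds]\label{thm:lower}
There is a universal $c>0$ with the following property. Let $\eps\le c$ and $\tau\ge1/c$, and let $\lambda=\mu_1$ or $0<\lambda\le\mu_2$. If $\Pr(\err(\Psi^*\Psi)>\eps)\le e^{-\tau}$ for every $(K,\rho)\in\cP(\mu,\kappa)$, then
\[
n\ge c\,n_*,\qquad d\ge c\,d_*,\qquad n^2d\ge c\,b_* .
\]
If any randomized estimator $\hat T$ based on $\bm X$ has the same guarantee in place of $\Psi^*\Psi$, then $n\ge c\frac\kappa\lambda(\tau+\log j)w_\eps(\mu_j/\lambda)$ for every $j$ with $\mu_j\ge2\eps^{1/3}\lambda$.
\end{thm}

\noindent{\bf Remark.} For $\lambda=\mu_1$ and $\eps\to0$, the last statement shows that the second term of \eqref{eq:add} is minimax optimal over the class with envelope $(\lambda_j)$. Necessity is meant in the worst case over $\cP(\mu,\kappa)$, and a particular distribution may need less. We claim no lower bound for $\mu_2<\lambda<\mu_1$.

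\section{Relation to Kernel PCA}\label{sec:kpca}
K-JL is proposed in \cite{KS} as a cheap substitute for projecting onto the top $k$ eigenfunctions of $\Sigma$. Let $\Pi_k$ be that projection. The natural level for this purpose is $\lambda=\lambda_k$.

\begin{example}[Preserving separation]
Suppose \eqref{eq:goal} holds with $\lambda=\lambda_k$. Since $\|h\|_\lambda^2=\ip{h,\Sigma^3\Pi_kh}+\lambda_k^3\|h-\Pi_kh\|^2$, every $h\in\cH$ satisfies
\[
\|\Psi h\|^2\ge\lambda_k^3\big((1-\eps)\|\Pi_kh\|^2-\eps\|h-\Pi_kh\|^2\big).
\]
Take $h=K(\cdot,x)-K(\cdot,x')$. If a fixed fraction of $\|h\|^2$ lies in the top $k$ directions, a constant $\eps$ keeps $x$ and $x'$ separated at scale $\lambda_k^3$, however large $\lambda_1/\lambda_k$ is.
\end{example}

\begin{example}[Polynomial decay]
Let $\mu_j=j^{-a}$ with $a>1$, and let $\lambda=\mu_k$. Then $r=k^a$ and $s_1\asymp s_3\asymp\nu\asymp k$, with constants depending on $a$. By \eqref{eq:wtail}, and since $w_\eps(x)\le x/\eps^2$ for $x\ge t$, the supremum in \eqref{eq:thresholds} is of order $k^a\tau/\eps^2$. Hence
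\[
n_*\asymp\frac{\kappa k^{2a}(k+\tau)}{\eps^2},\qquad d_*\asymp\frac{k+\tau}{\eps^2},\qquad b_*\lesssim n_*^2d_* .
\]
For fixed $\eps$ and $\tau$, K-JL thus needs the same order of dimension as kernel PCA.
\end{example}

\appendix
\section{Proofs}
All quantities depend on the data only through the feature vectors $x_i$. Dividing these by $\sqrt\lambda$, and dividing $\kappa$ and $\mu$ by $\lambda$, we assume throughout that $\lambda=1$.

\subsection{Proof of Proposition~\ref{pro:sample}}\label{app:pro}
We may assume that $\cH$ has finite dimension. Indeed, projecting the $x_i$ onto the first $J$ eigenvectors of $\Sigma$ preserves the hypotheses, the two quantities to be bounded converge almost surely as $J\to\infty$, and Fatou's lemma transfers the probability bound.

We work in an eigenbasis of $\Sigma$ and put $\delta=e^{-4\tau}$. The hypothesis $n\ge n_*$ gives, for all $j$,
\begin{equation}\label{eq:hyp}
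\frac\kappa n(r\nu\vee\tau)\le\eps^2,\qquad\frac\kappa n(\tau+\log j)w_\eps(\lambda_j)\le1,\qquad\frac\kappa n(\tau+\log j)(\lambda_j\wedge\lambda_j^5)\le\eps^2 .
\end{equation}

\paragraph{Step 1: a one-sided bound.} Let $B=\Sigma\vee t$. We claim that, with probability at least $1-2\delta$,
\begin{equation}\label{eq:good}
\Sigma_n\preceq42B\qquad\text{and}\qquad\tr(A^{-1}\Sigma_n)\le6s_1 .
\end{equation}
The trace is a sum of independent terms in $[0,\kappa/n]$ and has mean at most $s_1$. By Theorem~\ref{thm:self} it is at most $2s_1+4\kappa\tau/n\le6s_1$, except with probability $\delta$.

For the first claim put $L=nt/\kappa\ge\tau$ and $y_i=\sqrt{t/\kappa}\,B^{-1/2}x_i$, so that $\|y_i\|\le1$. Let $Q_0$ be the spectral projection of $\Sigma$ for $(t/e,\infty)$, and for $m\ge1$ let $Q_m$ be the one for $(te^{1-2^{m+1}},te^{1-2^m}]$. The eigenvalues in block $m$ have $w_\eps(\lambda_j)\ge1/(2^{m+1}t)$, so \eqref{eq:hyp} gives $\rank Q_m\le\exp(2^{m+1}L)$. Define
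\[
z_{im}=\frac{Q_my_i}{(\|Q_my_i\|^2+2^{-m})^{1/2}} .
\]
Then $\|z_{im}\|\le1$ and $\|\sum_i\E z_{im}z_{im}^*\|\le2^mLe^{1-2^m}\le eLe^{-2^{m-1}}$. By Theorem~\ref{thm:chernoff},
\[
\Pr\Big(\Big\|\sum_iz_{im}z_{im}^*\Big\|\ge14L\Big)\le\exp\big(2^{m+1}L-14L\,2^{m-1}\big)=e^{-5\cdot2^mL}.
\]
These probabilities sum to at most $\delta$. If none of the events occurs, then for every $a\in\mathbb R^n$,
\[
\Big\|\sum_ia_iy_i\Big\|^2=\sum_m\Big\|\sum_ia_iQ_my_i\Big\|^2\le14L\sum_m\sum_ia_i^2\big(\|Q_my_i\|^2+2^{-m}\big)\le42L\|a\|^2 .
\]
Since $\sum_iy_iy_i^*=LB^{-1/2}\Sigma_nB^{-1/2}$, this proves \eqref{eq:good}.

\paragraph{Step 2: fluctuations at each scale.} Choose $\ell\ge1$ with $2^{-\ell}<t\le2^{1-\ell}$. Define spectral projections of $\Sigma$: $P_0$ for $(1/2,\infty)$, $P_l$ for $(2^{-l-1},2^{-l}]$ when $1\le l<\ell$, and $P_\ell$ for $[0,2^{-\ell}]$. Put $P_l=0$ for $l>\ell$, and $P_{\ge m}=\sum_{l\ge m}P_l$. Let $H=\operatorname{diag}(\log(2j^2))$, so that $\tr e^{-H}\le1$, and define
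\[
W_m=\big(\nu+2^{-m}(H+\tau)\big)^{-1/2},\qquad N(M)=\max_{0\le m\le\ell}\|P_{\ge m}A^{-3/2}MW_m\| .
\]
We claim that, with probability at least $1-11\delta$,
\begin{equation}\label{eq:N}
N(\Delta)\le C\sqrt{\kappa/n}.
\end{equation}

First consider $\Delta_\sigma=\frac1n\sum_i\sigma_ix_ix_i^*$, with independent uniform signs $\sigma_i$. Condition on a sample satisfying \eqref{eq:good}, fix $m\le\ell$, and put $M_i=\frac1nP_{\ge m}A^{-3/2}x_ix_i^*$. These matrices have rank at most one, and
\begin{align*}
\Big\|\sum_iM_iM_i^*\Big\|&\le\frac{42\kappa}n\|P_{\ge m}A^{-3}B\|\le\frac{84\kappa}n2^{-m}\doteq\beta,\\
\Big\|\sum_iM_i^*M_i\Big\|&\le\frac\kappa n\min\big\{\|\Sigma_n\|,\tr(A^{-3}\Sigma_n)\big\}\le\frac{84\kappa}n\nu\doteq\alpha .
\end{align*}
The second entry of the minimum comes from bounding the norm by the trace. Apply Lemma~\ref{lem:rad} with $u=4\tau+m$, and note that $m2^{-m}\le\nu$. A union bound over $m$, together with Step~1, gives $\Pr(N(\Delta_\sigma)>s)\le4\delta$ for $s=C\sqrt{\kappa/n}$.

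We remove the signs as in \cite{GZ}. The quantity $N(M)$ is the maximum of $\ip{f,Mg}$ over a fixed set of pairs with $\ip{f,\Sigma f}\le1$ and $\|g\|\le1$. For each such pair, $\ip{f,\Delta g}$ is centered with variance at most $\kappa/n$. Let $\Delta'$ be an independent copy of $\Delta$. Chebyshev's inequality for $\Delta'$, at a pair attaining $N(\Delta)$, gives the first inequality in
\[
\tfrac34\Pr\big(N(\Delta)>2s+2\sqrt{\kappa/n}\big)\le\Pr\big(N(\Delta-\Delta')>2s\big)\le2\Pr\big(N(\Delta_\sigma)>s\big).
\]
The second holds because the summands of $\Delta-\Delta'$ are symmetric. This proves \eqref{eq:N}. From now on we assume \eqref{eq:good} and \eqref{eq:N}.

\paragraph{Step 3: summing over scales.} Put
\[
E=A^{-3/2}\Delta A^{1/2},\qquad\Delta_1=P_{\ge1}\Delta P_{\ge1},\qquad\Sigma_1=\Sigma P_{\ge1},\qquad R=\sum_{l=1}^\ell2^{-l}P_l .
\]
The case $m=0$ of \eqref{eq:N}, with \eqref{eq:hyp}, gives
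\begin{equation}\label{eq:head}
\|EP_0\|^2\le\frac{C\kappa}n\max_{j:\lambda_j>1/2}(\lambda_j\vee1)(\nu+\tau+\log j)\le C\eps^2 .
\end{equation}
On the range of $P_{\ge1}$ we have $A=I$. So for $1\le l<\ell$ and $m\ge l$, the same two facts give $\|P_{\ge m}\Delta P_l\|^2\le C\eps^2(1+2^{5l-m})$. Also $4^{-\ell}\|P_\ell\Delta P_\ell\|\le42t^3=42\eps$ by \eqref{eq:good}. Therefore
\begin{equation}\label{eq:block}
4^{-l}\|P_{\ge m}\Delta P_l\|\le C\eps\,2^{-(m-l)/2}\qquad\text{whenever }1\le l\le m\le2l .
\end{equation}
Now decompose
\[
\Delta_1R^2=\sum_{l\ge1}4^{-l}P_{\ge2l}\Delta P_l+\sum_{k\in\mathbb Z}\ \sum_{l\ge1:\ 1\le l+k<2l}4^{-l}P_{l+k}\Delta P_l .
\]
The first sum has norm at most $C\eps\sum_l2^{-l/2}$. For fixed $k$, the blocks in the inner sum occupy disjoint rows and disjoint columns, so its norm is the largest norm of a block. For $k\ge0$ this is at most $C\eps2^{-k/2}$ by \eqref{eq:block}. For $k<0$ and $m=l+k$, self-adjointness gives $4^{-l}\|P_m\Delta P_l\|\le4^k4^{-m}\|P_{\ge m}\Delta P_m\|\le C\eps4^k$. Thus $\|\Delta_1R^2\|\le C\eps$. Since $R\succeq(t/2)P_{\ge1}$ and $\Sigma_1\preceq R$, and these matrices are diagonal,
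\[
\|\Delta_1\Sigma_1^2\|\le Ct^3,\qquad\|\Delta_1\Sigma_1\|\le Ct^2,\qquad\|\Delta_1\|\le Ct .
\]
If a product $UV$ is self-adjoint, its norm is its spectral radius, so $\|UV\|\le\|VU\|$. In particular $\|\Sigma_1\Delta_1\Sigma_1\|\le\|\Delta_1\Sigma_1^2\|$. Each of the seven terms in the expansion of the following difference therefore has norm at most $Ct^3$, and
\begin{equation}\label{eq:tail}
\|(\Sigma_1+\Delta_1)^3-\Sigma_1^3\|\le C\eps .
\end{equation}

\paragraph{Step 4: the cube.} Put $T=\Sigma A^{-1}$ and $F=A^{-1/2}\Delta A^{-1/2}$. Then
\begin{equation}\label{eq:factor}
\Gamma\doteq A^{-3/2}\Sigma_n^3A^{-3/2}=(T+E)(T+F)(T+E^*),\qquad\err(\Sigma_n^3)=\|\Gamma-T^3\| .
\end{equation}
Both $E$ and $F$ have $\Delta_1$ as their $(P_{\ge1},P_{\ge1})$ block. Each of their other blocks has norm at most $\|EP_0\|$. This follows from $A\succeq I$ and the identities
\[
(P_0EP_{\ge1})^*=P_{\ge1}EP_0A^{-2},\qquad P_{\ge1}FP_0=P_{\ge1}EP_0A^{-1},\qquad P_0FP_0=A(P_0EP_0)A^{-1},
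\]
where for the last block we use the spectral radius again. By \eqref{eq:head}, each factor in \eqref{eq:factor} is within $C\eps$ of $T+\Delta_1$, which has norm at most $C$. Hence $\|\Gamma-(T+\Delta_1)^3\|\le C\eps$. Since $(T+\Delta_1)^3-T^3=(\Sigma_1+\Delta_1)^3-\Sigma_1^3$, the bound \eqref{eq:tail} gives $\err(\Sigma_n^3)\le C\eps$.

\paragraph{Step 5: the trace.} Let $Y=P_{\ge1}\Sigma_nP_{\ge1}$. Each factor in \eqref{eq:factor} differs from $Y$ by a matrix of rank at most $2\rank P_0\le16s_3$. So $\Gamma-Y^3$ has rank at most $48s_3$ and norm at most $C$, and $\tr\Gamma\le\tr Y^3+Cs_3$.

With $x_i'=P_{\ge1}x_i$ we have $\tr Y^3=n^{-3}\sum_{i,j,k}\ip{x_i',x_j'}\ip{x_j',x_k'}\ip{x_k',x_i'}$. Sorting the triples by their number of distinct indices, and using $2(\kappa/n)\lambda_j^2\le\lambda_j^3+(\kappa/n)^2\lambda_j$, we get
\[
\E\tr Y^3\le\tr\Sigma_1^3+\frac{3\kappa}n\tr\Sigma_1^2+\frac{\kappa^2}{n^2}\tr\Sigma_1\le\frac52\Big(s_3+\frac{\kappa^2s_1}{n^2}\Big).
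\]
By duality, $(\tr Y^3)^{1/3}$ is the supremum of $\frac1n\sum_i\ip{x_i',Qx_i'}$ over $Q\succeq0$ with $\tr Q^{3/2}\le1$. Each summand lies in $[0,\kappa/n]$. Theorem~\ref{thm:self} and Jensen's inequality give $(\tr Y^3)^{1/3}\le2(\E\tr Y^3)^{1/3}+4\kappa\tau/n$, except with probability $\delta$. As $\kappa\tau/n\le1\le s_3$, the trace bound follows. The failure probabilities add up to $(2+11+1)\delta$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use the linear kernel on the ball of radius $\sqrt\kappa$ in $\ell^2$, with standard basis $(e_j)$. Any mass that is not specified is placed at the origin. The constants $C,c'$ below do not depend on $c$, which we take small enough. For probability measures $P,Q$ and an event $\Omega$, the data processing inequality gives
\begin{equation}\label{eq:dpi}
\KL(Q\|P)\ge Q(\Omega)\log\frac1{P(\Omega)}-\log2 .
\end{equation}

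\paragraph{Step 1: indices with $\mu_j\ge2t$, for any estimator.} We use a Fano-type argument. Suppose that $\rho_0,\dots,\rho_k$ belong to the class and that no operator has error at most $\eps$ for two of them. The events $\Omega_i$ that $\hat T$ has error at most $\eps$ for $\rho_i$ are then disjoint. So for some $i\ge1$, the event $\Omega_i$ has probability at most $e^{-\tau}/k$ under $\rho_0$, while it has probability at least $1/2$ under $\rho_i$. By \eqref{eq:dpi},
\begin{equation}\label{eq:fano}
n\max_i\KL(\rho_i\|\rho_0)\ge(\tau+\log k)/4 .
\end{equation}
We bound $\KL$ by the $\chi^2$ divergence. Write $x=\mu_j$.

\emph{Case $2t\le x\le1$.} Let $k=j$. Let $\rho_0$ put mass $x/(2\kappa)$ on each $\sqrt\kappa e_i$ with $i\le j$. Since $jx\le\kappa$, this leaves at least $1/2$ at the origin. Obtain $\rho_i$ by multiplying the $i$th mass by $1+\theta$, where $\theta=6\eps/x^3\le3/4$. All these laws belong to the class and have $A=I$. Entry $(i,i)$ of $\Sigma^3$ under $\rho_i$ exceeds its value under the other laws by at least $3\theta x^3/8>2\eps$. Also $\KL(\rho_i\|\rho_0)\le x\theta^2/\kappa=36\eps^2/(\kappa x^5)$.

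\emph{Case $x>1$.} Here $\lambda\ne\mu_1$, so $\mu_2\ge1$. Let $k=1\vee\lfloor j/2\rfloor$. For each $i\le k$, put masses $(1\pm\theta_i)/(4\kappa)$ on $\sqrt{\kappa/2}\,(e_i\pm e_{k+i})$, and mass $(x/2-1/4)/\kappa$ on $\sqrt\kappa e_i$. The total is at most $kx/\kappa\le1$, and $\Sigma$ is the direct sum of the blocks
\[
\begin{pmatrix}x/2&\theta_i/4\\ \theta_i/4&1/4\end{pmatrix}.
\]
The two eigenvalues of a block are at most $x$ and $1/4$, and $2k\le j\vee2$, so the law belongs to the class. Under $\rho_0$ all $\theta_i$ vanish. Under $\rho_i$ only $\theta_i=64\eps/\sqrt x$ is nonzero.

Entry $(i,k+i)$ of $\Sigma^3$ is at least $(x/2)^2\theta_i/4=4\eps x^{3/2}$ under $\rho_i$, and is zero under the other laws. Under all of them, $\|e_i\|_\lambda^2\le x^3$ and
\[
\|e_{k+i}\|_\lambda^2\le1+(\Sigma^3)_{k+i,k+i}\le1+\tfrac1{64}+256\eps^2\le2 .
\]
So an operator with error at most $\eps$ determines that entry within $\sqrt2\,\eps x^{3/2}$, and the laws are separated as required. Also $\KL(\rho_i\|\rho_0)\le\theta_i^2/(2\kappa)\le C\eps^2/(\kappa x)$.

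In both cases $k\ge j/3$, so \eqref{eq:fano} gives $n\ge c'\kappa(\tau+\log j)w_\eps(\mu_j)$. This proves the last statement of the theorem.

\paragraph{Two consequences.} From now on the estimator is $\Psi^*\Psi$. Taking $j=1$ gives $n\ge c'\kappa\tau/\eps^2$, so $nt\ge80\kappa$ when $c$ is small. Chebyshev's inequality then yields:
\begin{itemize}
\item[(a)] An average of $n$ i.i.d.\ variables in $[0,\kappa]$ with mean $m\ge1/2$ is at least $m/2$, except with probability $4\kappa/(nm)\le1/10$.
\end{itemize}
Let $p_0=\inf_d\min\{\Pr(\chi_d^2>d),\Pr(\chi_d^2<d)\}$, which is positive by the central limit theorem. If $\err(\Sigma_n^3)>\eps$, some $f$ depending on $\bm X$ has $|\ip{f,(\Sigma_n^3-\Sigma^3)f}|>\eps\|f\|_\lambda^2$. Given $\bm X$, the variable $\|\Psi f\|^2$ has the law of $\ip{f,\Sigma_n^3f}\chi_d^2/d$, so with probability at least $p_0$ the sketch does not reduce this discrepancy. Hence:
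\begin{itemize}
\item[(b)] For every law in the class, $\Pr(\err(\Sigma_n^3)>\eps)\le e^{-\tau}/p_0\le1/100$.
\end{itemize}

\paragraph{Step 2: indices with $0<\mu_j<2t$.} Let $x=\mu_j\wedge t$, and put mass $q=x/\kappa$ on each $\sqrt\kappa e_i$ with $i\le j$. Then $A=I$. Let $u=\lceil2tn/\kappa\rceil$, so that $u\le3tn/\kappa\le n$. If one of these $j$ points is drawn at least $u$ times, then $\err(\Sigma_n^3)\ge(2t)^3-t^3>\eps$. For a given point, this has probability
\[
p\ge\binom nuq^u(1-q)^n\ge\Big(\frac{nq}u\Big)^ue^{-2nq}\ge\Big(\frac x{3et}\Big)^u .
\]
By Theorem~\ref{thm:mallows}, it happens for some point with probability at least $1-e^{-jp}$. So (b) forces $jp\le1$, and
\[
\log j\le u\log(3et/x)\le\frac{9tn}\kappa\log(et/x)=\frac{9n}{\kappa\,w_\eps(x)} .
\]
We have $w_\eps(\mu_j)\le32w_\eps(x)$, and the term $\tau w_\eps(\mu_j)\le\tau w_\eps(\mu_1)$ is covered by Step~1. Thus $n\ge c'\kappa(\tau+\log j)w_\eps(\mu_j)$ for every $j$.

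\paragraph{Step 3: the term $r\nu$.} If $\lambda=\mu_1$, then $r\nu=1$ and Step~1 suffices. Otherwise $\mu_2\ge1$. Put $m_j=\mu_j\wedge1$, so that $\sum_{j\ge2}m_j=s_1-1\ge\nu/2$. Let $J$ be the first index with $s\doteq\sum_{j=2}^Jm_j\ge\nu/4$. Then $1\le s\le\nu\le r$.

For $2\le j\le J$, put mass $m_j/(2\kappa)$ on each of the two points $\sqrt{\kappa/2}\,(e_1\pm e_j)$. Put mass $(r-s)/\kappa$ on $\sqrt\kappa e_1$. The total is $r/\kappa\le1$. The covariance is diagonal, with entries $r-s/2$ and $m_j/2$, so the law belongs to the class. Also $A_{11}\le r$, and $A_{jj}=1$ for $j\ge2$.

Write $a=(\Sigma_n)_{11}$, $b_j=(\Sigma_n)_{j1}$ and $h_j=(\Sigma_n)_{jj}$ for $j\ge2$. The matrix $\Sigma_n$ vanishes outside its diagonal, first row and first column. So $(\Sigma_n^3)_{j1}=b_j(a^2+\|b\|^2+ah_j+h_j^2)$, and therefore
\[
\err(\Sigma_n^3)\ge r^{-3/2}a^2\|b\| .
\]
Let $M$ count the sample points of the form $\sqrt{\kappa/2}\,(e_1\pm e_j)$. By (a), with probability at least $4/5$ we have $a\ge r/4$ and $M\ge ns/(2\kappa)$. Given everything except the signs, $b$ is a Rademacher sum of $M$ vectors of norm $\kappa/(2n)$. Thus $\E\|b\|^2=\kappa^2M/(4n^2)$ and $\E\|b\|^4\le3(\E\|b\|^2)^2$. By the Paley--Zygmund inequality, $\|b\|^2\ge\frac12\E\|b\|^2$ with conditional probability at least $1/12$.

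Altogether $\err(\Sigma_n^3)\ge\frac1{64}\sqrt{\kappa rs/n}$ with probability at least $1/15$. By (b), $n\ge c'\kappa r\nu/\eps^2$. With Steps 1 and 2, this gives $n\ge c'n_*$.

\paragraph{Step 4: the thresholds $d_*$ and $b_*$.} Put mass $m_j/\kappa$ on $\sqrt\kappa e_j$ for every $j$, where again $m_j=\mu_j\wedge1$. Then $A=I$, $m_1=1$, and $\Sigma_n$ is diagonal, with entries $\hat m_j$. By \eqref{eq:wishart} we may write
\[
\ip{\Psi e_i,\Psi e_j}=(\hat m_i\hat m_j)^{3/2}\ip{\xi_i,\xi_j}/d,
\]
with $\xi_j$ i.i.d.\ $\mathcal N(0,I_d)$ and independent of $\bm X$.

Whatever the value of $\hat m_1$, one of the events $\{\|\xi_1\|^2>(1+\eps)d\}$ and $\{\|\xi_1\|^2<(1-\eps)d\}$ makes the error exceed $\eps$. So one of them has probability at most $e^{-\tau}$. Under the corresponding law $\mathcal N(0,(1\pm\eps)I_d)$, that event has probability at least $p_0$. The divergence of this law from $\mathcal N(0,I_d)$ is at most $d\eps^2$. By \eqref{eq:dpi}, $d\eps^2\ge c'\tau$.

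Next we consider a single column, as in the lower bound of \cite{KL}. We have
\[
\err(\Psi^*\Psi)^2\ge V\doteq\frac{\hat m_1^3}{d^2}\sum_{j\ge2}\hat m_j^3\ip{\xi_1,\xi_j}^2 .
\]
Given $\bm X$, the mean of $V$ is $\hat m_1^3\gamma/d$, where $\gamma=\sum_{j\ge2}\hat m_j^3$. Since $\E\ip{\xi_1,\xi_j}^4=3d(d+2)\le9d^2$, Minkowski's inequality gives $\E V^2\le9(\E V)^2$. So $V$ is at least half its mean with conditional probability at least $1/36$. By (a), the following hold together with probability at least $7/10$.
\begin{itemize}
\item $\hat m_1\ge1/2$.
\item If $s_3\ge2$, then $\sum_{j\ge2}m_j^2\hat m_j\ge(s_3-1)/2$. By H\"older's inequality, $\gamma\ge(s_3-1)/8$.
\item If $s_1\ge2$, then $\sum_{j\ge2}\hat m_j\ge(s_1-1)/2$. Every nonzero $\hat m_j$ is at least $\kappa/n$, so $\gamma\ge\kappa^2(s_1-1)/(2n^2)$.
\end{itemize}
Since $7/360>e^{-\tau}$, we conclude that $d\eps^2\ge c's_3$ if $s_3\ge2$, and that $d\eps^2\ge c'\kappa^2s_1/n^2$ if $s_1\ge2$. In the remaining cases these two inequalities follow from $d\eps^2\ge c'\tau$ and $n\ge\kappa$.\qed

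\section{Supplementary Results}
In the first lemma, $g_1,\dots,g_n$ are independent standard complex Gaussians, with $\E|g_k|^2=1$.

\begin{appxlem}\label{lem:mgf}
Let $\alpha\ge\beta>0$, and let $M_1,\dots,M_n\in\mathbb C^{p\times q}$ satisfy
\[
\text{\rm(i) }\sum_kM_k^*M_k\preceq\alpha I,\quad\text{\rm(ii) }\sum_kM_kM_k^*\preceq\beta I,\quad\text{\rm(iii) }\Big\|\sum_ka_kM_k\Big\|_F^2\le\beta\|a\|^2\ \ \forall a\in\mathbb C^n .
\]
Let $G=\sum_kg_kM_k$. For every Hermitian $H\in\mathbb C^{q\times q}$ and $0\le\theta<1/\beta$,
\[
\E\tr e^{\theta G^*G-H}\le(1-\theta\beta)^{-\alpha/\beta}\tr e^{-H}.
\]
\end{appxlem}
\begin{proof}
By scaling, let $\beta=1$. Fix $n,q,\alpha$ and $H$. Denote the left side by $\phi_G(\theta)$, and let $\Phi(\theta)$ be its supremum over all $p$ and all families satisfying (i)--(iii). By (iii), $\|G\|^2\le\|g\|^2$. So $\Phi$ is finite on $[0,1)$, and the differentiations below are justified. Also $\Phi$ is nondecreasing.

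\emph{A second series in the same class.} Let $\tilde M_l\in\mathbb C^{nq\times q}$ be the vertical stack of the blocks $M_l^*M_1,\dots,M_l^*M_n$. We check that this family satisfies (i)--(iii). First,
\[
\sum_l\tilde M_l^*\tilde M_l=\sum_kM_k^*\Big(\sum_lM_lM_l^*\Big)M_k\preceq\alpha I .
\]
Next, with $U=\sum_l\bar a_lM_l$, we have $\|\sum_la_l\tilde M_l\|_F^2=\sum_k\|U^*M_k\|_F^2\le\|U\|_F^2\le\|a\|^2$. For (ii), take $y=(y_1,\dots,y_n)$ with $y_k\in\mathbb C^q$, and put $U_j=\sum_kM_ke_jy_k^*$. Coordinate $j$ of $\tilde M_l^*y=\sum_kM_k^*M_ly_k$ equals $\tr(M_lU_j^*)$. Using the dual form of (iii), and then (iii) itself,
\[
\sum_l\|\tilde M_l^*y\|^2\le\sum_j\|U_j\|_F^2=\sum_{i=1}^q\Big\|\sum_k\overline{y_k(i)}\,M_k\Big\|_F^2\le\|y\|^2 .
\]
Let $\tilde G=\sum_l\bar g_l\tilde M_l$, which is the stack of the blocks $G^*M_k$. Since $\bar g$ has the same law as $g$, we have $\phi_{\tilde G}\le\Phi$.

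\emph{A differential inequality.} Put $S=\theta G^*G-H$ and $D_k=G^*M_k$, so that $\partial S/\partial g_k=\theta D_k$. The integration by parts formula $\E[\bar g_k\psi]=\E[\partial\psi/\partial g_k]$ and Duhamel's formula give
\[
\phi_G'(\theta)=\sum_k\E\,\bar g_k\tr(M_k^*Ge^S)=\sum_k\E\tr(M_k^*M_ke^S)+\theta\sum_k\E\int_0^1\tr\big(D_k^*e^{uS}D_ke^{(1-u)S}\big)\,du .
\]
In an eigenbasis of $S$, the inequality $\int_0^1e^{ua+(1-u)b}du\le(e^a+e^b)/2$ bounds the integral by $\frac12\tr((D_kD_k^*+D_k^*D_k)e^S)$. Moreover $\sum_kD_kD_k^*\preceq G^*G$ and $\sum_kD_k^*D_k=\tilde G^*\tilde G$. Convexity of $\tr\exp$ gives
\[
\theta\tr(\tilde G^*\tilde Ge^S)\le\theta\tr(G^*Ge^S)+\tr e^{\theta\tilde G^*\tilde G-H}-\tr e^S .
\]
Since $\phi_G'=\E\tr(G^*Ge^S)$, these bounds combine to $\phi_G'\le\alpha\phi_G+\theta\phi_G'+\frac12(\phi_{\tilde G}-\phi_G)$. As $\alpha\ge1$, it follows that $(1-\theta)\phi_G'\le\alpha\Phi$. Integrating and taking the supremum over $G$,
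\[
\Phi(\theta)\le\tr e^{-H}+\int_0^\theta\frac{\alpha\,\Phi(u)}{1-u}\,du .
\]
Gr\"onwall's lemma completes the proof.
\end{proof}

\begin{appxlem}\label{lem:rad}
Let $M_1,\dots,M_n$ have rank at most one and satisfy {\rm(i)} and {\rm(ii)}, with $\alpha\ge\beta>0$. Let $G_\sigma=\sum_k\sigma_kM_k$ with independent uniform signs, and let $H$ be Hermitian with $\tr e^{-H}\le1$. For $u>0$, with probability at least $1-e^{-u}$,
\[
G_\sigma^*G_\sigma\preceq2\pi\big(\alpha+\beta(H+u)\big).
\]
\end{appxlem}
\begin{proof}
Write $M_k=f_kh_k^*$ with $\|h_k\|=1$. By (ii), the matrix with columns $f_k$ has norm at most $\sqrt\beta$. The matrix with rows $a_kh_k^*$ has Frobenius norm $\|a\|$. Their product is $\sum_ka_kM_k$, so (iii) holds.

Take $\sigma_k=\operatorname{sign}\operatorname{Re}g_k$, so that $\E[G\mid\sigma]=G_\sigma/\sqrt\pi$. The function $G\mapsto\exp\lambda_{\max}(\theta G^*G-H)$ is convex. Jensen's inequality and Lemma~\ref{lem:mgf} with $\theta=1/(2\beta)$ give
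\[
\E\exp\lambda_{\max}\Big(\frac{G_\sigma^*G_\sigma}{2\pi\beta}-H\Big)\le2^{\alpha/\beta}.
\]
Markov's inequality gives the claim.
\end{proof}

\section{Known Technical Tools}
\begin{appxthm}[{\cite[Corollary 2]{KL}}]\label{thm:KL}
Let $\hat\Gamma$ be the empirical covariance of $d$ i.i.d.\ centered Gaussian vectors with covariance $\Gamma$ in a separable Hilbert space. For $u\ge1$, let $v=(\tr\Gamma+u\|\Gamma\|)/d$. With probability at least $1-e^{-u}$, we have $\|\hat\Gamma-\Gamma\|\le C(\sqrt{\|\Gamma\|v}+v)$.
\end{appxthm}

\begin{appxthm}[{Matrix Chernoff bound, \cite[Theorem 1.1]{Tropp12}}]\label{thm:chernoff}
Let $Y_i$ be independent $q\times q$ matrices with $0\preceq Y_i\preceq I$ and $\|\sum_i\E Y_i\|\le m$. For $u\ge m$, we have $\Pr(\|\sum_iY_i\|\ge u)\le q(em/u)^u$.
\end{appxthm}

\begin{appxthm}[{Self-bounding inequality, \cite{BLM}}]\label{thm:self}
Let $V=\sup_h\sum_ih(\xi_i)$, where the $\xi_i$ are independent and $h$ ranges over a countable, or pointwise separable, family of functions with values in $[0,b]$. Then $\log\E e^{V/b}\le(e-1)\E V/b$. In particular, $\Pr(V>2\E V+bu)\le e^{-u}$ for $u>0$.
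\end{appxthm}

\begin{appxthm}[{\cite{Mallows}}]\label{thm:mallows}
A multinomial vector $(N_1,\dots,N_k)$ satisfies $\Pr(N_i\le a_i\text{ for all }i)\le\prod_i\Pr(N_i\le a_i)$ for all $a_1,\dots,a_k$.
\end{appxthm}

\end{document}
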